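# Iterated Moment Models for Two-Sided Multistage Stochastic Programs with Fixed Matrices and Arbitrarily Dependent Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Models built on two moments of the data are tractable, but need not recover the optimum of the underlying stochastic program. Scenario trees recover it at a cost exponential in the number of stages. We show that a moment model, applied repeatedly to its own residual, closes this gap for two classes of multistage problems with deterministic matrices. The data may be arbitrarily dependent and are accessed through a conditional simulator. We count simulator calls and exactly solved convex programs of the size of one scenario.

The first class consists of feasible linear programs with two-sided constraints of deterministic width, random right-hand sides and bounded random costs. Our policy has expected normalized cost at most $\delta$ above the optimum, and with probability $1-\delta$ it violates no constraint by more than $\epsilon$ times its width. For fixed $\epsilon$, the work is quasi-polynomial in the horizon, the number of constraints and $1/\delta$.

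The second class consists of unconstrained problems with separable costs of degree $p\in(1,2]$ and bounded asymmetry. For fixed $p$, $\epsilon$ and asymmetry, we attain relative error $\epsilon$ with work polynomial in the horizon. For $p=1$ the work is quasi-polynomial under a second-moment condition. None of these bounds depends on the conditioning of the matrices.

*Subject classifications:* Programming: stochastic; Analysis of algorithms: computational complexity; Finance: portfolio.

*Area of review:* Optimization.

## 1. Introduction

Many planning problems require decisions to be taken while the data are still being revealed. Suppose that a process $\xi=(\xi_0,\dots,\xi_T)$, $T\ge1$, is observed one stage at a time, and that the decision $x_t$ may depend only on $\xi_0,\dots,\xi_t$. When the dynamics are linear with deterministic coefficients, the states can be eliminated. All quantities of interest, such as inventories, reservoir levels and trades, then form one *residual* vector

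$$s(x,\xi)=b(\xi)-\sum_{t=0}^T A_tx_t\in\mathbb R^N ,$$

with deterministic matrices $A_t$ and an arbitrary measurable $b$. A planner who must keep these quantities within given ranges faces the linear program

$$\text{(LP)}\qquad \underset{x}{\text{minimize}}\ \ \mathbb E[c(\xi)^{\mathsf T}s(x,\xi)]\quad\text{subject to}\quad |s_j(x,\xi)|\le1\ \text{ a.s.},\ \ j=1,\dots,N .$$

A planner who instead pays for deviations faces the separable-cost problem

$$\text{(SC)}\qquad \underset{x}{\text{minimize}}\ \ \mathbb E[h(s(x,\xi))],\qquad h(s)=\sum_{j=1}^N\max\{a_j^+s_j,\,-a_j^-s_j\}^p ,$$

where $1\le p\le2$ and $1\le a_j^\pm\le\kappa$.

Multistage problems are difficult. Two-stage linear programs are already #P-hard at high accuracy (Dyer and Stougie (2006), Hanasusanto et al. (2016)). The standard sample size bounds grow exponentially with $T$ (Shapiro and Nemirovski (2005); see Şen et al. (2026) for a recent discussion). The approximation schemes of Swamy and Shmoys (2012) require a fixed number of stages. Stochastic dual dynamic programming needs independent stages, and its known bounds are exponential in the state dimension (Lan (2022), Leclère (2026)). Two notable exceptions allow dependent data. Forecasts suffice for quadratic costs (Simon (1956), Theil (1957)), and single-item inventory models admit constant-factor policies (Levi et al. (2007)).

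The closest work computes decisions only along the realized path, by nested simulation. Chen and Goldberg (2018) did this for optimal stopping. Zhang and Jaillet (2025) obtain additive error $O(\epsilon T)$ for convex problems with $O(Te^{C/\epsilon^2})$ gradient calls. Their constant $C$ depends on Lipschitz constants and domain sizes, so dimension and conditioning can enter the exponent. Cetin et al. (2025) obtain additive error $\epsilon T$ for normalized packing problems with sparse columns. These results cover models that ours do not, but they give neither a relative error nor control of every constraint for general matrices $A_t$.

Another response, going back to Scarf (1958), is to keep only moments and optimize against the worst distribution. Delage and Ye (2010) showed that a broad single-stage model of this kind is tractable and can be calibrated from data. Their guarantee bounds the true cost of the robust decision, but does not compare it with the true optimum. In their portfolio experiment, the model is solved again every day, with second moments estimated from the past. We ask whether this inexpensive procedure can be turned into a method for the multistage problem itself.

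Our answer has two parts. In Section 2, we specify which past quantities the second moments should be computed from, and analyze the resulting rolling robust policy. In Section 3, we show that the multipliers of this moment model form a descent direction whose quality does not depend on $T$, $N$, the matrices or the law of $\xi$. Iterating gives the main results, in which a step is essentially one simulator call or one exactly solved deterministic convex program.

- **Theorem 1.** If (LP) is feasible and $\sum_j|c_j|\le1$, then $\exp\big((\epsilon^{-1}\ln(2TN/\delta))^{O(1)}\big)$ steps give expected cost at most $\delta$ above the optimum. With probability $1-\delta$, all the bounds $|s_j|\le1+\epsilon$ hold simultaneously.
- **Theorem 2.** For fixed $p\in(1,2]$, $\kappa$ and $\epsilon$, Problem (SC) is solved to a factor $1+\epsilon$ in a number of steps polynomial in $T$. The law of $\xi$ need only give a finite optimal value. Corollary 1 treats $p=1$ under a second-moment condition.

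To our knowledge, these are the first such guarantees that allow arbitrary horizon, dimension, deterministic matrices and dependence together. They concern the stochastic program under the simulated law. They are complexity results: the exponents are large, and we report no experiments. Section 4 applies them to portfolio problems.

Several ingredients have precedents. Our weights resemble those of Duchi et al. (2011). Our pathwise inequalities are in the style of Beiglböck and Siorpaes (2015) and Foster et al. (2017). Martingale multipliers appear in information relaxations (Brown et al. (2010)). The idea of boosting a crude solver into an accurate one comes from Sherman (2017), Adil et al. (2019) and Zuzic (2023). Recursive evaluation along one path is taken from the three papers on nested simulation above.

## 2. A Moment Model for Multistage Problems

Fix $q\ge2$ and let $p=q/(q-1)$. For random vectors, write

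$$\|Y\|_p=\Big(\mathbb E\sum_j|Y_j|^p\Big)^{1/p},\qquad \langle Y,Z\rangle=\mathbb E[Y^{\mathsf T}Z],$$

and define $\|\cdot\|_q$ likewise. Our policies draw random numbers independent of $\xi$, and expectations include this randomness. Optimal values can be taken over nonrandomized policies, since one can fix the random numbers.

Let $\mathcal G_t$ be generated by the data and the random numbers of stages $0,\dots,t$. All random vectors are $\mathcal G_T$-measurable. Put $\mathbb E_t=\mathbb E[\,\cdot\,|\mathcal G_t]$, $\mathbb E_{-1}=0$ and $\Delta_t=\mathbb E_t-\mathbb E_{t-1}$.

The matrices matter only through the decreasing subspaces $V_t=\operatorname{range}[A_t\ \cdots\ A_T]$. We use two facts.

**(F1)** If $v_t\in V_t$ is known at stage $t$ for every $t$, then some policy has $\sum_tA_tx_t=\sum_tv_t$. Indeed, write $v_t=\sum_{\tau\ge t}A_\tau x_{\tau,t}$ using a fixed right inverse, and take $x_\tau=\sum_{t\le\tau}x_{\tau,t}$.

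**(F2)** For any policy, $\sum_\tau A_\tau x_\tau$ equals $\sum_{\tau<t}A_\tau x_\tau$ modulo $V_t$. The latter is known at stage $t-1$, and is zero for $t=0$.

### 2.1. The Second-Moment Recursion

Suppose that a scalar $z$ has mean $s$ and variance at most $w^2$. This is the one-dimensional set $\mathcal D_1(\mathbb R,s,w^2,0,1)$ of Delage and Ye (2010). The worst case of $\mathbb E|z|^p$ is $(s^2+w^2)^{p/2}$. Jensen's inequality gives the bound, and a law on $\pm\sqrt{s^2+w^2}$ attains it. Summing over rows gives the robust cost

$$f(s,w)=\sum_{j=1}^N(s_j^2+w_j^2)^{p/2},$$

which is differentiable, strictly convex and coercive in $s$. We estimate $w^2$ from the parts of past forecast revisions that are left unhedged.

**DEFINITION 1.** Let $K_0,\dots,K_T$ be subspaces of $\mathbb R^N$, and let $m_0,\dots,m_T$ be adapted forecasts. Starting from $m_{-1}=w_{-1}=0$, define

$$e_t=\arg\min\{f(e,w_{t-1}):\ e\in m_t-m_{t-1}+K_t\},$$

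$$w_{t,j}=\big(w_{t-1,j}^2+e_{t,j}^2\big)^{1/2},\qquad \lambda_{t,j}=w_{t,j}^{\,p-2}e_{t,j},$$

with $\lambda_{t,j}=0$ if $w_{t,j}=0$. Let $\rho=\big(\sum_t\langle\lambda_t,e_t\rangle\big)^{1/p}$.

The optimality condition for $e_t$ is $\lambda_t\perp K_t$. If the forecasts are in $L_p$, comparison with $e=m_t-m_{t-1}$ shows that $w_T\in L_p$ and $\rho<\infty$. Since $w_{t,j}^{p-2}\ge w_{T,j}^{p-2}$ and $|\lambda_{t,j}|\le w_{T,j}^{p-1}$, we have

$$\|w_T\|_p\le\rho,\qquad \|\lambda_t\|_q\le\rho^{p-1},\qquad \rho^p=\sum_t\langle\lambda_t,m_t-m_{t-1}\rangle. \tag{1}$$

The next inequality is the reason that neither $T$ nor $N$ affects the quality of our descent direction.

**LEMMA 1.** *Suppose that the forecasts are in $L_p$, and let $\mathcal G_{t-1}\subseteq\mathcal H_t\subseteq\mathcal G_t$ be $\sigma$-fields for $t\ge1$. For $Y\in L_p$, put $D_0=\mathbb E_0Y$ and $D_t=\mathbb E_tY-\mathbb E[Y|\mathcal H_t]$. Then*

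$$\sum_{t=0}^T|\langle\lambda_t,D_t\rangle|\le5q\,\rho^{p-1}\|Y\|_p .$$

The proof is elementary and appears in the appendix.

### 2.2. A Rolling-Horizon Robust Policy

**DEFINITION 2.** Let $m_t$ be forecasts of a target $r$, with $m_T=r$. Run Definition 1 with $K_t=V_t$. Starting from $S_{-1}=0$, the *rolling robust policy* updates its planned residual by

$$S_t=\arg\min\{f(S,w_t):\ S\in S_{t-1}+m_t-m_{t-1}+V_t\}.$$

Thus it reoptimizes all remaining decisions against the robust cost. By (F1), this defines a policy with $S_T=r-\sum_tA_tx_t$.

**PROPOSITION 1.** *If the forecasts are in $L_p$ and $\zeta=\sum_t\|m_t-\mathbb E_tr\|_p$, then $\|S_T\|_p\le10\rho+4\zeta$.*

*Proof:* For scalars $S,e$ and $w\ge0$, put $z=S^2+w^2$ and $\tilde w=(w^2+e^2)^{1/2}$. We claim that

$$\big((S+e)^2+\tilde w^2\big)^{p/2}\le z^{p/2}+pz^{p/2-1}Se+10\,\tilde w^{p-2}e^2, \tag{2}$$

where a term with a zero base is read as zero. The left side is $(z+2Se+2e^2)^{p/2}$.

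If $e^2\le z$, concavity bounds it by the first two terms plus $pz^{p/2-1}e^2$, and $\tilde w^2\le2z$ gives (2). If $e^2>z$, the left side is at most $5|e|^p$ and the linear term is at least $-2|e|^p$. In this case $\tilde w^2\le2e^2$, so $7|e|^p\le7\sqrt2\,\tilde w^{p-2}e^2$, and (2) holds again.

Let $d_t=\nabla_Sf(S_t,w_t)$ and $d_{-1}=0$. Optimality gives $d_{t-1}\perp V_{t-1}\supseteq V_t$. The point $S_{t-1}+e_t$ is feasible at stage $t$, so (2) yields

$$f(S_t,w_t)\le f(S_{t-1},w_{t-1})+d_{t-1}^{\mathsf T}(m_t-m_{t-1})+10\lambda_t^{\mathsf T}e_t .$$

Let $\pi^p=\max_t\mathbb Ef(S_t,w_t)$, which is finite by induction. We have $\|d_t\|_q\le2\pi^{p-1}$ and $\langle d_{t-1},\Delta_tr\rangle=0$. Summing and taking expectations gives $\pi^p\le10\rho^p+4\zeta\pi^{p-1}$. Either $\pi\le\rho$, or division by $\pi^{p-1}$ gives $\pi\le10\rho+4\zeta$. Finally, $\|S_T\|_p\le\pi$. □

**REMARK 1.** Suppose that $b$ is integrable and $m_t=\mathbb E_tb$. By (F2), the revisions equal $\Delta_ts^*$ modulo $V_t$ for the residual $s^*\in L_p$ of any policy. Lemma 1, (1) and Proposition 1 then give $\|S_T\|_p\le50q\|s^*\|_p$. One pass of the moment model is therefore a crude solver. Our task is to remove the factor $50q$ and to handle constraints.

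### 2.3. Examples

**EXAMPLE 1. Range constraints.** A constraint $l(\xi)\le a^{\mathsf T}x\le l(\xi)+R$ with deterministic $R>0$ is the row $s_j=1-2(a^{\mathsf T}x-l(\xi))/R$ of (LP). A one-sided constraint can be included when a bound $R$ on its slack is known, and its violation is then measured relative to that bound. If the variables have their own range constraints, any linear cost with bounded random coefficients has the form in (LP), after scaling and up to a term that no policy affects. This covers capacitated storage networks with dependent inflows, demands and prices. Their state equations hold exactly, because they have been substituted out.

**EXAMPLE 2. Production smoothing.** Holding, backlog and two-directional adjustment costs in a linear production network give Problem (SC). Each row can be rescaled, so $\kappa$ only bounds the ratio of the two slopes within a row. Costs in different rows may differ arbitrarily. Sign constraints on decisions are not part of (SC).

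## 3. Iterating the Moment Model in Data-driven Problems

We now assume that the law of $\xi$ is available only through samples.

**ASSUMPTION 1.** *Given $(\xi_0,\dots,\xi_t)$ and fresh random numbers, a simulator returns a sample of the remaining stages from their conditional law. The functions $b$ and $c$ can be evaluated on any path.*

A *step* is one simulator call, one evaluation of $b$ or $c$, one linear-algebra or coordinatewise operation on data of the size of one scenario, or one minimization of $f(\cdot,w)$ over an affine subspace of $\mathbb R^N$. Steps are exact, and we do not analyze rounding errors. The work of a policy is the number of steps it uses along one realized path.

We use two classical inequalities. For independent centered variables and $1\le p\le2$, one has $\mathbb E|\sum_iX_i|^p\le2\sum_i\mathbb E|X_i|^p$ (von Bahr and Esseen (1965)). For a scalar $Z\in L_q$ with $q\ge2$, one has $\|(\sum_t(\Delta_tZ)^2)^{1/2}\|_q\le(q-1)\|Z\|_q$ (Burkholder (1988)).

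### 3.1. A Descent Direction from Sampled Forecasts

Fix the subspaces $K_t$. Define a closed subspace of $L_q$ and a seminorm on $L_p$ by

$$\mathcal Z=\{Z\in L_q:\ \Delta_tZ\perp K_t\text{ a.s. for all }t\},\qquad \|r\|_*=\sup\{\langle Z,r\rangle:\ Z\in\mathcal Z,\ \|Z\|_q\le1\}.$$

The algorithm works in rounds. Each pair of a round and a stage has its own independent supply of random numbers, and $\mathcal G_t$ contains those of all rounds up to stage $t$. For a given round, the *extended path* consists of $\xi$ and the random numbers of all earlier rounds. It can be simulated conditionally by calling the simulator and drawing new numbers for the future stages.

**DEFINITION 3.** Let $r$ be a function of the extended path. A *round* with sample size $M$ does the following at stage $t$.

1. Let $m_t$ be the average of $r$ over $M$ independent continuations of the current extended history. In particular, $m_T=r$. Compute $e_t,w_t,\lambda_t$ by Definition 1.
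2. If $t\ge1$, resample stage $t$ of the extended path given its history at $t-1$. Let $m_t'$ be the average of $r$ over $M$ continuations of this alternative history. Compute $\lambda_t'$ from $w_{t-1}$ and $m_t'-m_{t-1}$ by the same rule.

The output is $W=\lambda_0+\sum_{t\ge1}(\lambda_t-\lambda_t')$.

**LEMMA 2.** *Let $x^*$ be a nonrandomized policy. Subtracting $\sum_\tau A_\tau x_\tau^*$ from $r$ changes $m_t-m_{t-1}$ and $m_t'-m_{t-1}$ only by elements of $V_t$.*

*Proof:* All paths averaged in $m_t$, $m_t'$ and $m_{t-1}$ agree up to stage $t-1$. Apply (F2). □

**PROPOSITION 2.** *Let $r\in L_p$ and $\zeta=\sum_t\|m_t-\mathbb E_tr\|_p$. Then $\zeta\le4TM^{-1/q}\|r\|_p$, the output $W$ belongs to $\mathcal Z$, and*

$$\|W\|_q\le10q\rho^{p-1},\qquad \langle W,r\rangle\ge\rho^p-2\zeta\rho^{p-1}, \tag{3}$$

$$\rho\le10q\|r\|_*+2\zeta,\qquad \|r\|_*\le q\rho+2\zeta. \tag{4}$$

*Proof:* Given the extended history at stage $t$, the samples are independent with mean $\mathbb E_tr$. The von Bahr–Esseen inequality gives

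$$\|m_t-\mathbb E_tr\|_p\le2M^{-1/q}\|r-\mathbb E_tr\|_p\le4M^{-1/q}\|r\|_p .$$

The error at stage $T$ is zero, which proves the bound on $\zeta$.

Given $\mathcal G_{t-1}$, the vectors $\lambda_t$ and $\lambda_t'$ are independent and identically distributed. Both are orthogonal to $K_t$. Hence $\Delta_0W=\lambda_0$, $\Delta_tW=\lambda_t-\lambda_t'$ for $t\ge1$, and $W\in\mathcal Z$.

Let $\mathcal H_t$ be generated by $\mathcal G_{t-1}$ and $\lambda_t+\lambda_t'$. By symmetry, $\lambda_t-\lambda_t'=2(\lambda_t-\mathbb E[\lambda_t|\mathcal H_t])$. For every $Y\in L_p$, Lemma 1 therefore gives

$$\langle W,Y\rangle=\langle\lambda_0,D_0\rangle+2\sum_{t\ge1}\langle\lambda_t,D_t\rangle\le10q\rho^{p-1}\|Y\|_p .$$

This proves the first part of (3).

Given $\mathcal G_{t-1}$, the vector $\lambda_t'$ is also independent of $r$, so $\langle\lambda_t',r\rangle=\langle\lambda_t,\mathbb E_{t-1}r\rangle$. Thus $\langle W,r\rangle=\sum_t\langle\lambda_t,\Delta_tr\rangle$. By (1), replacing $\Delta_tr$ with $m_t-m_{t-1}$ turns this sum into $\rho^p$ and changes it by at most $2\zeta\rho^{p-1}$. This completes (3). The first part of (4) follows from $\langle W,r\rangle\le\|W\|_q\|r\|_*$.

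Finally, let $Z\in\mathcal Z$. Since $\Delta_tZ\perp K_t$ and $\langle\Delta_tZ,m_{t-1}\rangle=0$,

$$\langle Z,r\rangle=\sum_t\langle\Delta_tZ,e_t\rangle+\sum_t\langle\Delta_tZ,\mathbb E_tr-m_t\rangle .$$

Apply Cauchy–Schwarz in $t$, then the inequalities of Hölder and Burkholder. The first sum is at most $(q-1)\|w_T\|_p\|Z\|_q$. The second is at most $2\zeta\|Z\|_q$. With (1), this completes (4). □

### 3.2. Convergence of the Iteration

Both main results come from one auxiliary problem. For slopes $a_j^\pm\in[1,\kappa]$, put

$$\phi_j(y)=\max\{y/a_j^+,\,-y/a_j^-\},\qquad \Phi(u)=\frac1q\sum_j\phi_j(u_j)^q,\qquad \nu(u)=\big(q\,\mathbb E\Phi(u)\big)^{1/q}.$$

These satisfy

$$\|u\|_q\le\kappa\nu(u),\qquad \|\nabla\Phi(u)\|_p\le\nu(u)^{q-1},\qquad \langle\nabla\Phi(u),u\rangle=\nu(u)^q .$$

Let $g\in L_p$ be a function of $\xi$. Let $u^0\in L_q$ be a function of $\xi$ and the random numbers of an initial round. Consider

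$$\underset{u\in u^0+\mathcal Z}{\text{minimize}}\quad \Psi(u)=\mathbb E\Phi(u)-\langle g,u\rangle. \tag{5}$$

A minimizer $\bar u$ exists because $\Psi$ is convex, continuous and coercive on a reflexive space. It satisfies $\|g-\nabla\Phi(\bar u)\|_*=0$. For feasible $u$, Hölder's inequality then bounds the gap $\Gamma(u)=\Psi(u)-\Psi(\bar u)$ from below:

$$\Gamma(u)=\mathbb E\Phi(u)-\mathbb E\Phi(\bar u)-\langle\nabla\Phi(\bar u),u-\bar u\rangle\ \ge\ \frac{\nu(u)^q}{q}-\nu(\bar u)^{q-1}\nu(u)+\frac{\nu(\bar u)^q}{p}. \tag{6}$$

By Young's inequality, $\nu(\bar u)^{q-1}\nu(u)\le\nu(u)^q/(2q)+2\nu(\bar u)^q/p$. Hence

$$\nu(u)^q\le2q\big(\Gamma(u)+\nu(\bar u)^q\big). \tag{7}$$

The second derivative of $\phi_j^q/q$ is at most $(q-1)\phi_j^{q-2}$ almost everywhere, and $\phi_j$ is 1-Lipschitz. By Hölder's inequality, the Taylor remainder of $\Psi$ at $u$ in direction $Z$ is at most $\frac q2(\nu(u)+\|Z\|_q)^{q-2}\|Z\|_q^2$. Whenever $\nu(u)\le B$ and $\|Z\|_q\le B/q$, it follows that

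$$\Psi(u+Z)\le\Psi(u)-\langle g-\nabla\Phi(u),Z\rangle+2qB^{q-2}\|Z\|_q^2. \tag{8}$$

**DEFINITION 4.** The *iterated moment method* sets $u^{k+1}=u^k+\eta W^k$, where $W^k$ is the output of a new round applied to $r=g-\nabla\Phi(u^k)$.

**PROPOSITION 3.** *Let $\alpha\in(0,1]$. Suppose that $\sigma>0$ and $R\ge0$ satisfy $\sigma\ge\nu(\bar u)$ and $\|g\|_p\le R\sigma^{q-1}$. Take*

$$\eta=10^{-8}\alpha^2\kappa^{-2}q^{-7},\qquad M=\big\lceil(4T(1+R)/\eta)^q\big\rceil .$$

*Then $\Gamma(u^k)\le\max\{\alpha\sigma^q,\ (1-\eta^2)^k\Gamma(u^0)\}$ for every $k$. If $g$ and $u^0$ can be evaluated in $O(T)$ steps, then $L$ rounds take $(TM)^{O(L)}$ steps, and each $\Delta_tW^k$ is available at stage $t$.*

The method does not need to know $\sigma$.

*Proof:* Consider one round. Write $u=u^k$, $\Gamma=\Gamma(u)$ and $B^q=2q(\Gamma+\sigma^q)$. By (7), $\nu(u)$ and $\nu(\bar u)$ are at most $B$.

Multiplying $u$, $\bar u$ and $\sigma$ by $\tau>0$, and $g$ by $\tau^{q-1}$, multiplies $W$ by $\tau$ and $\Gamma$ by $\tau^q$. We may therefore first assume that $B=1$.

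Then $\|r\|_p\le1+R$, so $\zeta\le\eta$. Also $\|r\|_*=\|\nabla\Phi(\bar u)-\nabla\Phi(u)\|_*\le2$. By (4), $\rho\le21q$, and thus $\rho^{p-1}\le(21q)^{1/(q-1)}\le42$. Now (3) gives

$$\|W\|_q\le420q,\qquad\langle W,r\rangle\ge\rho^p-84\eta .$$

Convexity and (4) give $\Gamma\le\langle r,\bar u-u\rangle\le2\kappa(q\rho+2\eta)$. With $z=\Gamma/(2\kappa q)\le1$, we obtain $\rho\ge z-\eta$. Hence $\rho^p\ge\max\{z-\eta,0\}^2\ge z^2-2\eta$.

Since $\|\eta W\|_q\le1/q$, inequality (8) applies. Restoring the scale $B$, we find

$$\Gamma(u^{k+1})\le\Gamma-\eta B^q\left[\Big(\frac{\Gamma}{2\kappa qB^q}\Big)^2-4\cdot10^5q^3\eta\right]. \tag{9}$$

If $\Gamma\ge\alpha\sigma^q/2$, then $\Gamma/B^q\ge\alpha/(6q)$. The bracket is at least $(\frac1{144}-\frac1{250})\alpha^2\kappa^{-2}q^{-4}\ge\eta$, so $\Gamma(u^{k+1})\le(1-\eta^2)\Gamma$. Otherwise $B^q\le3q\sigma^q$, and (9) gives

$$\Gamma(u^{k+1})\le\alpha\sigma^q/2+12\cdot10^5q^4\eta^2\sigma^q\le\alpha\sigma^q .$$

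The gap bound follows by induction.

Evaluating $u^{k+1}$ on an extended path takes $O(TM)$ evaluations of $u^k$ and $g$, and $O(TM)$ further steps. This gives the bound on the work. The increment $\Delta_tW^k$ uses only the history up to stage $t$ and paths simulated from it. □

### 3.3. Complexity of Linear Programs with Two-Sided Constraints

For (LP), the iterates are themselves residuals of policies, and $\Phi$ acts as a steep penalty.

**THEOREM 1.** *Suppose that Assumption 1 holds, that (LP) is feasible with optimal value $\mathrm{OPT}$, and that $\sum_j|c_j(\xi)|\le1$ almost surely. For $\epsilon,\delta\in(0,1/2]$, there is a policy whose residual $s$ satisfies*

$$\mathbb E[c^{\mathsf T}s]\le\mathrm{OPT}+\delta,\qquad \mathbb P\big(\max_j|s_j|>1+\epsilon\big)\le\delta .$$

*It uses at most $\exp\big((\epsilon^{-1}\ln(2TN/\delta))^C\big)$ steps, where $C$ is a universal constant.*

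*Proof:* Apply the method with $K_t=V_t^\perp$, $\kappa=1$ and

$$q=\frac{100}{\epsilon}\ln\frac N{\epsilon\delta},\qquad \theta=\frac N\delta,\qquad g=-\theta c,\qquad \alpha=\frac1{5q}.$$

Here $\nu=\|\cdot\|_q$. Let $s^*$ be the residual of any feasible nonrandomized policy.

*Initial point.* Let $m_t$ be the value of $b$ on one continuation from stage $t$. Let $\Pi_t$ be the orthogonal projection onto $V_t^\perp$, and set $u^0=\sum_t\Pi_t(m_t-m_{t-1})$. By (F1), $u^0$ is the residual of a policy.

By Lemma 2, $u^0$ is unchanged if $b$ is replaced by $s^*$. Each simulated path has the law of $\xi$, so $s^*$ has Euclidean norm at most $\sqrt N$ on it almost surely. Therefore $\|u^0\|_q\le U:=2(T+1)\sqrt N$.

By (F2), $\Pi_t(s^*-u^0)$ is known at stage $t-1$ and vanishes for $t=0$. Hence $s^*\in u^0+\mathcal Z$, and

$$\Psi(\bar u)\le\Psi(s^*)\le N/q+\theta\langle c,s^*\rangle. \tag{10}$$

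*Number of rounds.* Let $\sigma=\max\{\|\bar u\|_q,N^{1/q}\}\ge1$. Since $\|c\|_p\le1$, Proposition 3 applies with $R=\theta$. Moreover,

$$\Gamma(u^0)\le U^q+\theta(U+\sigma)\le3\theta U^q\sigma^q .$$

After $L=\lceil\eta^{-2}\ln(3\theta U^q/\alpha)\rceil$ rounds, $u=u^L$ satisfies $\Gamma(u)\le\alpha\sigma^q$. Each $\Delta_tW^k$ lies in $V_t$ and is available at stage $t$. By (F1), $u$ is the residual of a policy, which we adopt. Both $L$ and $\ln(TM)$ are polynomial in $\epsilon^{-1}\ln(2TN/\delta)$, which gives the stated work.

*Cost.* From (10),

$$\theta\langle c,u-s^*\rangle\le N/q+\alpha\sigma^q-\|u\|_q^q/q .$$

If $\sigma^q=N$, the right side is at most $N$. Otherwise $\sigma=\|\bar u\|_q$. The lower bound in (6) decreases as $\nu(u)$ ranges over $[0,\sigma]$. At $\nu(u)=\sigma/p$ it equals $\sigma^q/(qp^q)\ge\sigma^q/(4q)>\alpha\sigma^q$. Thus $\|u\|_q>\sigma/p$ and $\|u\|_q^q/q>\alpha\sigma^q$, so the right side is again at most $N$. In both cases $\langle c,u\rangle\le\langle c,s^*\rangle+\delta$. Take the infimum over $s^*$.

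*Constraints.* If $\sigma=\|\bar u\|_q$, then (10) gives $\sigma^q\le N+q\theta(1+\sigma)\le3q\theta\sigma$, whence $\sigma^q\le(3q\theta)^2$. This last bound also holds if $\sigma^q=N$. By (7), $\|u\|_q^q\le36q^3\theta^2$.

With $\ell=\ln(N/(\epsilon\delta))>1$, we have $\ln(36q^3\theta^2/\delta)\le18+6\ell\le\epsilon q/2$. Therefore

$$\|u\|_q^q\le\delta(1+\epsilon)^q, \tag{11}$$

and Markov's inequality finishes the proof. □

### 3.4. Complexity of Programs with Separable Costs

For (SC), Problem (5) is the dual problem. The iteration produces a target residual $\nabla\Phi(u)$, and the rolling robust policy tracks it.

**THEOREM 2.** *Suppose that Assumption 1 holds, that $p\in(1,2]$, and that (SC) has finite optimal value $\mathrm{OPT}$. For $\epsilon\in(0,1]$, there is a policy with expected cost at most $(1+\epsilon)\mathrm{OPT}$. It uses at most $(2T)^{(\kappa q/\epsilon)^C}$ steps, where $q=p/(p-1)$ and $C$ is a universal constant.*

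*Proof:* Take the slopes of $h$, and set

$$K_t=V_t,\qquad u^0=0,\qquad R=1,\qquad \beta=\frac{\epsilon}{400\kappa q},\qquad \alpha=\Big(\frac{\beta}{9q}\Big)^2 .$$

Run $L=\lceil\eta^{-2}\ln(1/\alpha)\rceil$ rounds with $g=b$, and let $u=u^L$. Then apply the rolling robust policy to the target $b-\nabla\Phi(u)$, using the sampled forecasts of one more round. Its residual in the original problem is

$$s=\nabla\Phi(u)+S_T .$$

The work is $(TM)^{O(L)}$, which is within the stated bound.

Let $s^*$ be the residual of a nonrandomized policy with finite cost. By Lemma 2 and induction over rounds, replacing $b$ by $s^*$ changes neither the iterates nor $S_T$. We may thus analyze the method with $g=s^*$.

The construction of $s$ is positively homogeneous in $b$. It therefore suffices to assume $\mathbb Eh(s^*)\le1$ and to prove $\mathbb Eh(s)\le1+\epsilon$.

We have $\|s^*\|_p\le1$, and Hölder's inequality gives $\langle v,s^*\rangle\le\nu(v)$ for all $v\in L_q$. Since $\bar u\in\mathcal Z$, optimality gives $\nu(\bar u)^q=\langle\bar u,s^*\rangle\le\nu(\bar u)$. Hence $\nu(\bar u)\le1$ and $\Gamma(0)=\nu(\bar u)^q/p\le1$. Proposition 3 with $\sigma=1$ yields $\Gamma(u)\le\alpha$.

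Let $r=s^*-\nabla\Phi(u)$, and let $Z\in\mathcal Z$ have $\|Z\|_q=\sqrt\alpha/q$. By (7), we can apply (8) with $B^q=4q$. This gives $0\le\Gamma(u+Z)\le9\alpha-\langle r,Z\rangle$, and so

$$\|r\|_*\le9q\sqrt\alpha=\beta .$$

Since $u\in\mathcal Z$, we have $\nu(u)^q=\langle u,s^*\rangle-\langle u,r\rangle\le(1+\kappa\beta)\nu(u)$. Direct substitution shows that $h(\nabla\Phi(u))=q\Phi(u)$. Thus

$$\big(\mathbb Eh(\nabla\Phi(u))\big)^{1/p}=\nu(u)^{q-1}\le1+\kappa\beta .$$

In particular $\|r\|_p\le3$, so the last round has $\zeta\le3\eta/2\le\beta$. By (4), $\rho\le11q\beta$, and Proposition 1 gives $\|S_T\|_p\le112q\beta$. The functional $(\mathbb Eh(\cdot))^{1/p}$ is subadditive and at most $\kappa\|\cdot\|_p$. Therefore

$$(\mathbb Eh(s))^{1/p}\le1+113\kappa q\beta\le1+\epsilon/3 .$$

Since $p\le2$, we conclude that $\mathbb Eh(s)\le1+\epsilon$. □

Piecewise-linear costs follow by taking an exponent slightly above one.

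**COROLLARY 1.** *Consider (SC) with $p=1$ under Assumption 1, and let $\epsilon,\delta\in(0,1/2]$. There is a policy using at most $(2T)^{(\kappa\epsilon^{-1}\ln(2N/\delta))^C}$ steps such that, for the residual $s^*$ of every policy,*

$$\mathbb Eh(s)\le(1+\epsilon)\max\Big\{\mathbb Eh(s^*),\ \delta\big(\mathbb E[h(s^*)^2]\big)^{1/2}\Big\}.$$

*In particular, the relative error is at most $\epsilon$ if the root mean square of the cost of an optimal policy is at most $1/\delta$ times its mean.*

*Proof:* Apply Theorem 2 with accuracy $\epsilon/4$, with $q=4\epsilon^{-1}\ln(N/\delta^2)$ and with exponent $p'=q/(q-1)$. Let $\mu_1$ and $\mu_2$ be the mean and root mean square of $h(s^*)$. We may assume that $\mu_2<\infty$. Hölder's inequality, Theorem 2, the bound $\sum_jy_j^{p'}\le(\sum_jy_j)^{p'}$ for $y\ge0$, and interpolation give

$$\mathbb Eh(s)\le N^{1/q}e^{\epsilon/4}\big(\mathbb E[h(s^*)^{p'}]\big)^{1/p'}\le N^{1/q}e^{\epsilon/4}\mu_1^{1-2/q}\mu_2^{2/q}\le e^{\epsilon/2}\max\{\mu_1,\delta\mu_2\}.$$

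Finally, $e^{\epsilon/2}\le1+\epsilon$. □

**REMARK 2.** The proofs use deterministic subspaces $V_t$, so they do not cover random matrices. They also do not cover one-sided constraints with unbounded slack. We do not know whether the quasi-polynomial bounds in Theorem 1 and Corollary 1 can be made polynomial for fixed $\epsilon$.

## 4. Application to Portfolio Optimization

The experiment of Delage and Ye (2010) optimizes one day at a time and leaves out transaction fees. Trading limits and fees couple the days. We consider two models with such coupling.

### 4.1. Trading under Position and Turnover Limits

Let $x_t\in\mathbb R^n$ be the share holdings relative to a benchmark, for $t<T$, with $x_{-1}=0$. Let $y_{t+1}(\xi)$ be the next vector of price changes. The process $\xi$ may also contain any predictive signals. The investor maximizes $\mathbb E\sum_ty_{t+1}^{\mathsf T}x_t$ subject to

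$$|x_{t,i}|\le P_i,\qquad |x_{t,i}-x_{t-1,i}|\le Q_i,\qquad |(Gx_t)_k|\le1\qquad\text{for all }t,i,k. \tag{12}$$

Here $P_i,Q_i>0$, and $G$ is a fixed matrix of factor exposures. Let $N$ be the number of constraints in (12). Because the benchmark itself is feasible, violations can be removed altogether.

**THEOREM 3.** *Suppose that Assumption 1 holds and that $\sum_{t,i}P_i|y_{t+1,i}|\le H$ almost surely for a known $H>0$. Let $\mathrm{OPT}$ be the optimal expected profit, and let $\epsilon,\delta\in(0,1/2]$. With the work of Theorem 1, one obtains a policy that always satisfies (12) and has expected profit at least $(1-\epsilon)\mathrm{OPT}-3\delta H$.*

*Proof:* This is (LP) with $b=0$, profit $-Hc^{\mathsf T}s$ and $\sum_j|c_j|\le1$. In the proof of Theorem 1 we then have $u^0=0$. Thus $u\in\mathcal Z$, and $\mathbb E_tu$ is computed at stage $t$.

Let $\tau$ be the first stage at which a coordinate of $\mathbb E_tu$ exceeds $1+\epsilon$ in absolute value, with $\tau=T+1$ if there is none. By (F1),

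$$v=\frac1{1+\epsilon}\sum_{t<\tau}\Delta_tu$$

is the residual of a policy, and it is always feasible.

Doob's maximal inequality for the submartingale $\sum_j|\mathbb E_tu_j|^q$, together with (11), gives $\mathbb P(\tau\le T)\le\delta$. Outside this event, $v=u/(1+\epsilon)$. By Hölder's inequality and (11),

$$\Big\langle c,\ v-\frac u{1+\epsilon}\Big\rangle\le\delta+\frac{\delta^{1/p}\|u\|_q}{1+\epsilon}\le2\delta .$$

The expected profit is therefore at least $(\mathrm{OPT}-\delta H)/(1+\epsilon)-2\delta H$. Since $\mathrm{OPT}\ge0$, the claim follows. □

### 4.2. Tracking with Proportional Transaction Costs

Suppose instead that the investor follows a random target $z_t(\xi)$, pays a fee $k_i$ per share traded, and has no position constraints. The objective is

$$\mathbb E\sum_t\Big[\sum_l\big|\big(G(x_t-z_t(\xi))\big)_l\big|+\sum_ik_i|x_{t,i}-x_{t-1,i}|\Big].$$

This is (SC) with $p=\kappa=1$. Suppose that the target can be simulated conditionally, and that the root mean square of the optimal cost is at most a known polynomial factor above its mean. Then, for fixed $\epsilon$, Corollary 1 gives a $(1+\epsilon)$-optimal policy with work quasi-polynomial in the numbers of assets, exposures and trading dates. If every absolute value is raised to the same fixed power $p\in(1,2]$, as with a $3/2$-power model of market impact, Theorem 2 gives polynomial work whenever the optimal value is finite.

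## Appendix. Proof of Lemma 1

We prove a scalar inequality and then sum it.

STEP 1. Let $w>0$, $|e|\le w$ and $\lambda=w^{p-2}e$. For reals $y,y'$, put $D=y'-y$ and

$$\mathcal B(y',y)=|y'|^p-|y|^p-p|y|^{p-1}\operatorname{sign}(y)D .$$

We claim that

$$|\lambda D|\le\tfrac12\lambda e+\tfrac12|y'|\,e^2w^{p-3}+4(q-1)\mathcal B(y',y). \tag{13}$$

We may assume that $D\ne0$. Let $\Theta=D^2(|y'|+|D|)^{p-2}$. Every point between $y$ and $y'$ has absolute value at most $|y'|+|D|$, so

$$\mathcal B(y',y)=p(p-1)D^2\int_0^1(1-\tau)|y+\tau D|^{p-2}\,d\tau\ge\frac{\Theta}{2(q-1)} .$$

Put $\Omega=w+|y'|$. If $|D|\le\Omega$, then $\Theta\ge\frac12D^2\Omega^{p-2}$, and

$$|\lambda D|\le\tfrac12\lambda^2\Omega^{2-p}+\tfrac12D^2\Omega^{p-2}\le\tfrac12\lambda e\,(\Omega/w)^{2-p}+\Theta\le\tfrac12\lambda e\,(1+|y'|/w)+\Theta .$$

If $|D|>\Omega$, then $|\lambda D|\le w^{p-1}|D|\le|D|^p\le2\Theta$. This proves (13). When $w=0$, it holds with the first two terms on the right read as zero.

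STEP 2. Apply (13) to row $j$ at stage $t$, with $w=w_{t,j}$, $e=e_{t,j}$, $y'=\mathbb E_tY_j$ and $y=\mathbb E[Y_j|\mathcal H_t]$. Take $y=0$ at $t=0$. Sum over $t$ and $j$, and take expectations. The first terms contribute $\rho^p/2$.

For the second terms, monotonicity of $z^{(p-3)/2}$ gives

$$\sum_te_{t,j}^2w_{t,j}^{p-3}\le\int_0^{w_{T,j}^2}z^{(p-3)/2}\,dz=2(q-1)w_{T,j}^{p-1}.$$

Each summand is nonnegative and $\mathcal G_t$-measurable. Under the expectation, we may therefore bound $|\mathbb E_tY_j|$ by $|Y_j|$. By Hölder's inequality and (1), the second terms contribute at most $(q-1)\rho^{p-1}\|Y\|_p$.

The linear part of $\mathcal B$ has mean zero. By Jensen's inequality,

$$\mathbb E\,\mathcal B(y',y)\le\mathbb E|\mathbb E_tY_j|^p-\mathbb E|\mathbb E_{t-1}Y_j|^p .$$

These differences telescope, and we obtain

$$\sum_t|\langle\lambda_t,D_t\rangle|\le\tfrac12\rho^p+(q-1)\rho^{p-1}\|Y\|_p+4(q-1)\|Y\|_p^p .$$

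If $\rho=0$ or $Y=0$, the lemma is immediate. Otherwise, both sides of the lemma are homogeneous in $Y$, so we may assume that $\|Y\|_p=\rho$. The right side above is then at most $5q\rho^p$. □

## References

Adil, D., R. Kyng, R. Peng, S. Sachdeva. 2019. Iterative refinement for $\ell_p$-norm regression. *Proc. ACM-SIAM Sympos. Discrete Algorithms*.

Beiglböck, M., P. Siorpaes. 2015. Pathwise versions of the Burkholder–Davis–Gundy inequality. *Bernoulli* **21**(1) 360–373.

Brown, D. B., J. E. Smith, P. Sun. 2010. Information relaxations and duality in stochastic dynamic programs. *Oper. Res.* **58**(4) 785–801.

Burkholder, D. L. 1988. Sharp inequalities for martingales and stochastic integrals. *Astérisque* **157–158** 75–94.

Cetin, S., Y. Chen, D. A. Goldberg. 2025. Online stochastic packing and combinatorial allocation with general correlations. arXiv:2508.13458.

Chen, Y., D. A. Goldberg. 2018. Beating the curse of dimensionality in options pricing and optimal stopping. arXiv:1807.02227.

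Delage, E., Y. Ye. 2010. Distributionally robust optimization under moment uncertainty with application to data-driven problems. *Oper. Res.* **58**(3) 595–612.

Duchi, J., E. Hazan, Y. Singer. 2011. Adaptive subgradient methods for online learning and stochastic optimization. *J. Machine Learning Res.* **12** 2121–2159.

Dyer, M., L. Stougie. 2006. Computational complexity of stochastic programming problems. *Math. Programming* **106** 423–432.

Foster, D. J., A. Rakhlin, K. Sridharan. 2017. ZigZag: A new approach to adaptive online learning. *Proc. Conf. Learning Theory*.

Hanasusanto, G. A., D. Kuhn, W. Wiesemann. 2016. A comment on "Computational complexity of stochastic programming problems." *Math. Programming* **159** 557–569.

Lan, G. 2022. Complexity of stochastic dual dynamic programming. *Math. Programming* **191** 717–754.

Leclère, V. 2026. SDDP has polynomial iteration complexity in the horizon. arXiv:2610.12713.

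Levi, R., M. Pál, R. O. Roundy, D. B. Shmoys. 2007. Approximation algorithms for stochastic inventory control models. *Math. Oper. Res.* **32**(2) 284–302.

Scarf, H. 1958. A min-max solution of an inventory problem. *Studies in the Mathematical Theory of Inventory and Production*. Stanford University Press, 201–209.

Şen, B., Y. Hu, D. Kuhn. 2026. Multistage conditional compositional optimization. arXiv:2604.14075.

Shapiro, A., A. Nemirovski. 2005. On complexity of stochastic programming problems. *Continuous Optimization*. Springer, 111–146.

Sherman, J. 2017. Generalized preconditioning and undirected minimum-cost flow. *Proc. ACM-SIAM Sympos. Discrete Algorithms*.

Simon, H. A. 1956. Dynamic programming under uncertainty with a quadratic criterion function. *Econometrica* **24** 74–81.

Swamy, C., D. B. Shmoys. 2012. Sampling-based approximation algorithms for multistage stochastic optimization. *SIAM J. Comput.* **41**(4) 975–1004.

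Theil, H. 1957. A note on certainty equivalence in dynamic planning. *Econometrica* **25** 346–349.

von Bahr, B., C.-G. Esseen. 1965. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.* **36** 299–303.

Zhang, J., P. Jaillet. 2025. Efficient online mirror descent stochastic approximation for multi-stage stochastic programming. arXiv:2506.15392.

Zuzic, G. 2023. A simple boosting framework for transshipment. *Proc. European Sympos. Algorithms*.
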